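# Every Tetrahedral Ball in ℝ³ Carries an Injective Flow after Bounded Refinement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that every tetrahedral mesh of a ball in ℝ³ carries an injective, piecewise-constant flow, once each tetrahedron is split into at most $C$ pieces, where $C$ is an absolute constant. The flow moves the boundary onto a small interior tetrahedron. It therefore defines a bijection onto any star-shaped polyhedron, with any prescribed boundary homeomorphism. Such a flow also exists between any two nested polyhedral spheres. No shellability, convexity or element quality is assumed. The field is obtained by sorting the vertices and computing planar Tutte embeddings with arbitrary positive weights, and one such field can be found in $O(N\log N)$ arithmetic operations for $N$ tetrahedra. We also prove that neither shellings nor simplexwise linear maps can match this linear size: both need $\Omega(N^2)$ tetrahedra on some balls, even if remeshing is allowed.

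## 1 Introduction

This paper constructs piecewise-constant vector fields on tetrahedral balls whose trajectories start on the boundary, never meet, fill the solid, and end on a small tetrahedron inside it. Such a flow gives the solid polar coordinates, and hence a bijective map to a ball or a cube.

Kaushik and Aigerman [KA26] showed that on a spherical triangle mesh, a Tutte-like linear solve always yields an injective flow. Guarantees of this kind are much harder to obtain for volumes. Tutte's embedding fails there [FP06], and the volumetric flows of Campen, Silva and Zorin [CSZ16] require a shellable mesh. This restriction is a real one: a ball can contain knotted edges, and no fixed number of barycentric subdivisions makes every ball shellable [Lic91, EH01].

Our main result, Theorem 1, removes the restriction. **Every ball mesh in ℝ³ carries an injective flow from its boundary to an interior tetrahedron, after each tetrahedron is split into a bounded number of pieces.** The bound does not depend on the size, shape, vertex degrees or knotting of the mesh.

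Theorem 2 shows that flows are essential for this. There are balls with $N$ tetrahedra for which every shellable triangulation, and every simplexwise linear bijection onto a star-shaped polyhedron, needs $\Omega(N^2)$ tetrahedra. Thus a three-dimensional Tutte theorem with bounded refinement is false for embeddings and true for flows.

The proof rests on two observations. The first (Lemma 2) is that the height function of an embedded mesh lets us generate all edges from a spanning tree, by closing either a triangle or a cycle on the boundary. The second (Lemma 5) is that all the boundary cycles can be handled at once by a single thin cell along the boundary, which we call a *bypass*. A trajectory may pass through the bypass many times, so the tetrahedra are not ordered as they are in a shelling. Nevertheless, each passage makes progress. The map across the bypass is an overlay of two planar drawings and may have quadratic complexity, but the vector field only has to store the two drawings.

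## 2 Related Works

**Injective flows on meshes.** Simplicial foliations [CSZ16] introduced piecewise-constant fields as a representation of bijections, with a guarantee for shellable tetrahedral meshes. Deciding shellability is NP-hard even for triangulated 3-balls [PT22]. For convex solids, a bounded number of barycentric subdivisions gives shellability [AB17], and so a flow. Harmonic functions give injective flows on spherical surfaces [KA26]. To our knowledge, no construction of linear size was known for general balls in ℝ³.

**Bijective volumetric maps.** Tutte's theorem extends to tetrahedral meshes under restrictive conditions on graph minors [Ale23]. Galaxy maps [HC23], expansion cones [NCB23] and star decompositions [HBC24] address general balls by refining the mesh. Theorem 2 limits any method whose output is a simplexwise linear map onto a star-shaped polyhedron. It is a variation on Furch's knotted-hole ball [Fur24] and on the bridge-number obstructions of [Lic91, EH01].

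**Height functions and combinatorial flows.** Slicing an embedded ball by height goes back to Alexander [Al24]. Height was used to build collapses and discrete Morse functions in [Chi67, AB15]. The pairs in Section 4.1 are those of discrete Morse theory [For98], and turning them into an order on barycenters is as in [Blo13]. Our decompositions into lenses are close to branched spines [BP97]. The chord-diagram description of a planar spanning tree and its dual is classical [dF81]. The new ingredients are the boundary rule in Lemma 2 and its realization by the bypass.

## 3 Problem Setting and Goal

### 3.1 Preliminaries

A *mesh* is a finite simplicial complex, linearly embedded in ℝ³, whose union is a connected 3-manifold. It is a *ball mesh* if its boundary is one sphere, and a *shell mesh* if its boundary consists of two spheres $S_0,S_1$. Removing a small tetrahedron from a ball leaves a shell, so we work with shells. The input has $N$ tetrahedra, and $O(\cdot)$ hides only absolute constants. We use standard piecewise-linear (PL) facts on cones and regular neighborhoods [RS72].

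A *field* on a complex of Euclidean tetrahedra assigns a unit vector to each tetrahedron. A *trajectory* is a polygonal path, parameterized by length, each of whose segments lies in a closed tetrahedron and follows its vector. We say that *exactly one trajectory leaves* $x$ if some nonconstant trajectory starts at $x$ and any two of them agree for a short time. *Arriving* is defined symmetrically. A field is pulled back through a PL homeomorphism by applying the inverse Jacobian and normalizing. This carries trajectories to trajectories.

**Definition 1 (Sweep).** A field on a compact 3-manifold with boundary $S_0\sqcup S_1$ is a *sweep* if:

- **(S1)** Exactly one trajectory leaves each point outside $S_1$, and none leaves a point of $S_1$. Exactly one trajectory arrives at each point outside $S_0$, and none arrives at a point of $S_0$.
- **(S2)** For some $m$, every trajectory can be written with at most $m$ segments.

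Condition (S1) is injectivity, and (S2) rules out trapped trajectories. Trajectories with at most $m$ segments form a compact set, since one can pass to a subsequence with the same tetrahedra and convergent breakpoints. Hence every point lies on a unique maximal trajectory $\gamma_x$, which runs from a point $x\in S_0$ to $S_1$. By compactness and uniqueness, $\gamma_x$ and its length $\ell(x)$ depend continuously on $x$. Therefore

$$\Phi(x,s)=\gamma_x\big(s\,\ell(x)\big) \tag{1}$$

is a homeomorphism from $S_0\times[0,1]$ onto the manifold.

To control size, we use complexes of convex cells with $O(1)$ faces each. A subdivision is *bounded* if it cuts every cell into $O(1)$ pieces. A PL map is *bounded* if it sends each piece of some bounded subdivision affinely into a cell of the target. We need two elementary facts.

- **(B1)** The composition of two bounded homeomorphisms is bounded. A field on a bounded subdivision pulls back, through a bounded homeomorphism, to a field on a bounded subdivision.
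- **(B2)** Suppose a complex is covered by subcomplexes, with every cell in $O(1)$ of them. Given a bounded subdivision of each subcomplex, one bounded triangulation refines them all.

For both, overlay the $O(1)$ pieces inside each cell. Then, in order of increasing dimension, cone each convex piece over its already triangulated boundary.

### 3.2 Lenses

**Definition 2 (Lens).** A *lens* is a triangulated 3-ball $c$ with a field, together with a splitting of $\partial c$ into an *entry* disk $c^-$ and an *exit* disk $c^+$ along a circle, the *rim*. We require that (S1) holds with $c^-,c^+$ in place of $S_0,S_1$, and that each trajectory meets each tetrahedron in at most one segment.

No trajectory of a lens touches its rim. The basic example is a pyramid with a horizontal convex base, with its apex above or below an interior point of the base, and with the constant upward field. Its lower boundary is the entry and its upper boundary is the exit. Pulling this field back through a PL homeomorphism gives another lens.

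We obtain such homeomorphisms from the following theorem.

> **Tutte–Floater theorem** [Tut63; Flo03]. Map the boundary of a triangulated disk homeomorphically, and linearly on edges, onto the boundary of a convex polygon, so that no interior edge has both endpoints on one side of the polygon. For any weights $w_{ij}>0$, the equations
> $$\sum_{j\sim i}w_{ij}(p_j-p_i)=0\qquad(i\text{ interior}) \tag{2}$$
> have a unique solution, and its linear interpolation is a homeomorphism onto the polygon.

**Lemma 1 (Tutte lens).** *Let $c$ be the cone over a triangulated sphere that is split into two disks $c^-,c^+$ along a cycle of edges. Every choice of positive weights on the two disks determines a field that makes $c$ a lens. The field is constant on each tetrahedron of the cone and depends smoothly on the weights.*

The proofs of all lemmas are in Appendix A.

### 3.3 Injectivity Conditions, Defined via Lenses

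Suppose a manifold with boundary $S_0\sqcup S_1$ is a finite union of lenses with disjoint interiors. We call the lenses *cells*, and count $S_0$ and $S_1$ as two further cells. For any two cells that intersect, we declare that one *precedes* the other, with $S_0$ always first and $S_1$ always last.

**Property 1 (Gluing).** *The combined field satisfies (S1) provided that:*

- **(G1)** *the cells containing any given point are linearly ordered by precedence;*
- **(G2)** *for each lens $c$, the entry $c^-$ is the union of its intersections with preceding cells, and the exit $c^+$ is the union of its intersections with following cells.*

Indeed, a trajectory leaves $x$ inside a lens $c\ni x$ exactly when $x\notin c^+$. By (G2), this means that $c$ is the last cell containing $x$. By (G1) the last cell is unique, and it is a lens unless $x\in S_1$. Symmetrically, a trajectory arrives at $x$ only through the first cell containing $x$. In particular, a trajectory passes from one cell to another only if the former precedes the latter.

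Precedence is allowed to have cycles. Our goal is to find a decomposition satisfying (G1) and (G2) in which no trajectory is trapped in them.

## 4 Injective Flows via Sorting and Tutte Embeddings

The construction has three steps:

1. (Section 4.1) Order the simplices using the height function.
2. (Section 4.2) Turn each simplex into a lens, and add a bypass along each boundary sphere.
3. (Section 4.3) Show that every trajectory advances in the order.

We first work with a shell mesh $K$ and attach abstract collars to its boundary spheres $S_0,S_1$. Lemma 6 then fits the construction inside the input mesh.

### 4.1 Computing an Order on the Simplices

Choose a linear height function with distinct values on the vertices of $K$. Visit the vertices from bottom to top. At a vertex $v$, append its edges to lower neighbors to a list, one at a time, for as long as some unlisted such edge $e$ satisfies one of these rules:

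- **Type F:** the endpoints of $e$ are not joined by a path of listed edges.
- **Type B:** $e$ is a boundary edge, and its endpoints are joined by a path of listed boundary edges.
- **Type T:** rule B does not apply, and $e$ lies in a triangle whose other two edges are listed. We choose one such triangle and say that it is *used* by $e$.

A used triangle is interior, since otherwise rule B would apply. It is used only by its last edge. The following lemma is the only place where the embedding in ℝ³ is needed.

**Lemma 2 (Edge list).** *When the procedure leaves $v$, all edges from $v$ to lower neighbors have been listed.*

The F-edges form a spanning tree of $K$. Moreover,

$$\text{the last listed edge of any cycle in }\partial K\text{ has type B.} \tag{3}$$

On each boundary sphere, the edges not of type B form a spanning tree, the *boundary tree*. The B-edges are then dual to a spanning tree on the triangles of that sphere, the *boundary cotree*. We call the vertices and edges of the boundary trees *tree simplices*. We call the B-edges and the boundary triangles *cotree simplices*.

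**Lemma 3 (Dual tree).** *The unused interior triangles form a spanning tree of the adjacency graph of the tetrahedra.*

Choose as *roots* a vertex $r_0$ that is a leaf of the boundary tree of $S_0$, and a triangle $r_1$ that is a leaf of the boundary cotree of $S_1$. Define a total order $\prec$ on the simplices of $K$ in four stages:

1. First $r_0$. Then the F-edges, from $r_0$ outward, each immediately followed by its far endpoint.
2. The other edges in list order, each T-edge immediately preceded by the triangle it uses.
3. The boundary triangles other than $r_1$.
4. The tetrahedra, children before parents, in the tree of Lemma 3 rooted at the tetrahedron containing $r_1$. Each is immediately followed by the triangle it shares with its parent, and the root tetrahedron by $r_1$.

Stages 1, 2 and 4 create *pairs* $(\sigma,\rho)$, in which a simplex $\sigma$ comes just before one of its facets $\rho$. Apart from these pairs, every simplex comes after all its proper faces.

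### 4.2 Constructing an Injective Vector Field from the Order

Let $K'$ and $K''$ be the first and second barycentric subdivisions. The *block* $b_\sigma$ of a simplex $\sigma$ is the closed star of its barycenter $\hat\sigma$ in $K''$. Two blocks meet exactly when their simplices are incident. For a boundary simplex $\sigma$, the disk $d_\sigma=b_\sigma\cap\partial K$ is its *tile*.

Attach collars along $\partial K=\partial K\times\{0\}$ to form

$$X=K\cup\big(\partial K\times[0,2]\big).$$

We cut $X$ into one *ordinary cell* per simplex,

$$c_\sigma=\begin{cases} b_\sigma & \sigma\text{ interior},\\ b_\sigma\cup(d_\sigma\times[0,1]) & \sigma\subset\partial K,\ \sigma\ne r_0,r_1,\\ b_\sigma\cup(d_\sigma\times[0,2]) & \sigma\in\{r_0,r_1\},\end{cases}$$

and two *bypasses*,

$$P_i=\overline{S_i\setminus d_{r_i}}\times[1,2],\qquad i=0,1.$$

Precedence between ordinary cells is given by $\prec$. The bypass $P_i$ follows the cells of the tree simplices of $S_i$ and precedes the cells of its cotree simplices. The surface $S_0\times\{2\}$ is first and $S_1\times\{2\}$ is last. We define entries and exits by (G2).

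**Lemma 4 (Ordinary cells).** *After a bounded subdivision, each $c_\sigma$ is a cone over a triangulated sphere, and $c_\sigma^-,c_\sigma^+$ are complementary disks in this sphere.*

We fill these cells using Lemma 1, with arbitrary positive weights. The bypasses need more care, because a tree edge can come much later than a cotree edge. An arbitrary field in $P_i$ could send a trajectory backward in the order.

**Lemma 5 (Bypass).** *Each $P_i$ carries a field on a bounded subdivision that makes it a lens, with the following property. If a trajectory of $P_i$ starts in $c_\sigma$ and ends in $c_\tau$, then $\sigma\prec\tau$.*

Finally, we place $X$ inside the input.

**Lemma 6 (Collars).** *A bounded subdivision cuts any shell mesh $M$ into three consecutive shells $U_0,Y,U_1$ with the following properties. Both $U_0$ and $U_1$ carry sweeps on bounded subdivisions, with $O(N)$ segments per trajectory. There is a bounded homeomorphism from $Y$ to the space $X$ of a shell mesh $K$, which has $O(N)$ tetrahedra and lies in the interior of $M$.*

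We pull the field on $X$ back to $Y$ and join it to the sweeps of $U_0$ and $U_1$. This gives our main result.

**Theorem 1.** *There is an absolute constant $C$ such that every shell mesh has a subdivision, with at most $C$ tetrahedra in each original tetrahedron, that carries a sweep. Every choice of positive weights in the ordinary cells gives a sweep on this same subdivision, and each trajectory has $O(N^2)$ segments.*

### 4.3 Injectivity of the Flow (Proof of Theorem 1)

We first show that the field on $X$ is a sweep.

**Injectivity.** The ordinary cells and the bypasses are lenses by Lemmas 1, 4 and 5, and (G2) holds by definition. Condition (G1) is immediate at a point outside the bypasses. At a point of $P_i$, the ordinary cells present belong to mutually incident simplices of $S_i$. If a tree simplex $\sigma$ is incident to a cotree simplex $\tau$, then $\sigma$ is a vertex or $\tau$ is a triangle. In either case $\sigma\prec\tau$. So the cells at this point are linearly ordered: tree simplices, then $P_i$, then cotree simplices, with a boundary surface of $X$ at the appropriate end if present. Property 1 now gives (S1).

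**No trapped trajectories.** Record the cells through which a trajectory passes. A direct step between ordinary cells increases $\prec$. A step through a bypass also increases $\prec$, by Lemma 5. The two bypasses are disjoint, so they never occur consecutively. Hence each ordinary cell is visited at most once, and the bypasses are visited $O(N)$ times. By Definition 2, the ordinary cells contribute $O(N)$ segments in total, and each visit to a bypass contributes $O(N)$. This proves (S2) with $m=O(N^2)$.

**Size.** The field on $X$ lives on a bounded subdivision by (B2), and so does its pullback to $Y$ by (B1). Sweeps of consecutive shells join into a sweep of their union. One more use of (B2) gives a bounded triangulation of $M$ that carries the whole field, and these refinements split each segment $O(1)$ times. None of the subdivisions depends on the weights in Lemma 1. ∎

### 4.4 Vector Field and Flow Computation

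> **Algorithm 1: Computing a sweep.**
> **Input:** a shell mesh $M$.
> 1. Construct $K$ and the fields on $U_0,U_1$ (Lemma 6).
> 2. Sort the vertices of $K$, list its edges, and form the order $\prec$.
> 3. Choose positive weights and solve (2) on the entry and exit disks of every ordinary cell.
> 4. Draw the two bypasses (Lemma 5).
> 5. Pull back the upward vector in every cell, transfer it to $M$, and return the field.

In Step 2, listing an edge $vw$ enables $vw'$ under rule T or B in two situations. Either $vww'$ is a triangle, or both edges are on the boundary and $w,w'$ are connected in the boundary below $v$. Union–find and a graph search at each vertex therefore produce the list in $O(N\log N)$ operations.

The remaining work is linear, apart from the Tutte systems. These are independent planar systems of total size $O(N)$. The proofs use only that their solutions are planar embeddings with the prescribed convex boundary. Replacing them by linear-time convex drawings [CYN84] gives a total of $O(N\log N)$ arithmetic operations. Keeping them gives a family of sweeps that depends smoothly on the weights, as in [KA26].

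A point is advected by following the field from one face to the next.

## 5 Results

### 5.1 Bijective Volumetric Maps

We call a polyhedron $\Omega$ *star-shaped* if, after a translation, the origin is interior and every ray from it meets $\partial\Omega$ exactly once.

**Corollary 1.** *Let $M$ be a ball mesh and $\Omega$ a star-shaped polyhedron. Every homeomorphism $f:\partial M\to\partial\Omega$ extends to a homeomorphism $F:M\to\Omega$, given explicitly by $f$ and one field on a bounded subdivision of $M$. The field depends on neither $f$ nor $\Omega$.*

*Proof.* Remove a half-size concentric copy $\Delta$ of one tetrahedron, with center $q$. Apply Theorem 1 to the remaining shell, with $S_0=\partial M$. Using (1), set

$$F\big(\Phi(x,s)\big)=\big(1-\tfrac s2\big)f(x),\qquad F\big((1-s)q+s\,\Phi(x,1)\big)=\tfrac s2f(x)$$

for $x\in\partial M$ and $s\in[0,1]$. The first formula maps the shell homeomorphically onto $\Omega\setminus\operatorname{int}(\frac12\Omega)$. The second maps $\Delta$ onto $\frac12\Omega$. They agree on $\partial\Delta$. ∎

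Composing one such map with the inverse of another extends any boundary homeomorphism between two ball meshes, using fields of linear total size.

### 5.2 Solids of Other Topologies

The embedding is used only for $K$, which lies in the interior of $M$. Theorem 1 and Corollary 1 therefore also hold for an abstract triangulated shell or ball with a simplexwise linear map to ℝ³ that is injective on its interior. This includes a solid of any genus that has been cut open into a ball along mesh triangles. If two solids are cut in this way, and a homeomorphism between the resulting boundary spheres respects the regluing, we obtain a bijection between the solids from fields of linear size.

### 5.3 Shellings and Simplexwise Linear Maps Need Quadratic Size

**Theorem 2.** *For every $k\ge2$ there is a ball $B_k\subset\mathbb R^3$, made of $O(k)$ unit cubes, with the following property. If a linear triangulation of $B_k$ is shellable, or admits a simplexwise linear homeomorphism onto a star-shaped polyhedron, then it has at least $k(k-1)/2$ tetrahedra.*

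The triangulation need not refine the cubes. By Theorem 1, a flow on $B_k$ needs only $O(k)$ tetrahedra.

*Proof.* Index unit cubes by integer triples. Fix a box of cubes with a tunnel of unit cross-section, tied in a trefoil, from the center of its top face to the center of its bottom face. Stack $k$ copies, so that the tunnel ends at the bottom with the cube $(0,0,0)$. Continue it by a comb, consisting of the cubes

$$(0,0,-j)\quad(1\le j\le4k)\qquad\text{and}\qquad(i,0,-4j)\quad(1\le i\le3,\ 1\le j\le k).$$

Take the union of the filled boxes and all cubes meeting the comb, and remove the tunnel and the comb. The result $B_k$ is a ball, since it arises from a ball by digging a tree-shaped hole with one opening.

The $j$-th tooth of the hole is closed by the *plug* cube $(4,0,-4j)$. No tetrahedron in $B_k$ meets two plugs, because a segment between two plugs crosses the gap between the thickened teeth.

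Given a triangulation, choose in each plug a generic segment parallel to the tooth, from the hole to the outside. Suppose it crosses $m$ tetrahedra. It suffices to prove $m\ge(k-1)/2$. Closing the segment by a path on $\partial B_k$ gives the connected sum of $k$ trefoils, as the path can follow the tunnel and return outside. Up to mirror image, this knot depends only on the PL type of the ball–arc pair. Its bridge number is $k+1$ [Sch54].

*Maps.* In a star-shaped target, the image of the segment has at most $m$ straight pieces. Extend its ends radially to a large enclosing tetrahedron, and join them by at most two segments on that tetrahedron's boundary. Radial projection shows that this is the same knot as a closure on the target's boundary. A polygon with at most $m+4$ edges has at most $(m+4)/2$ local maxima in a generic direction. Hence $m\ge2k-2$.

*Shellings.* The barycentric subdivision of a shellable complex is shellable [Bjö80]. In it, the segment is isotopic to a path of $2m$ edges through barycenters. Attach the cone over the boundary. The resulting 3-sphere is constructible, being the union of two shellable balls along a shellable 2-sphere, and it contains the knot as a cycle of $2m+2$ edges. In a constructible 3-sphere, a knot in the 1-skeleton has at least as many edges as its bridge number [EH01]. Hence $2m+2\ge k+1$. ∎

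## 6 Conclusion

Theorem 1 gives injective flows on all ball and shell meshes in ℝ³ with refinement by a constant factor. Theorem 2 shows that shellings and simplexwise linear maps cannot do the same.

The result is theoretical, and we have not implemented it. The constant $C$ produced by the proof is large, tracing one trajectory may take quadratically many steps, and we give no bound on distortion. Unlike the unnormalized rotated gradients of [KA26], our fields need not be divergence-free. We also do not know whether bounded refinement suffices for abstract triangulated balls, without an embedding. Abstract triangulations of the 3-sphere can be exponentially far from polytopal [Kin04], so flows might offer a much larger saving there.

## References

- [AB15] K. Adiprasito, B. Benedetti. Tight complexes in 3-space admit perfect discrete Morse functions. *European J. Combin.* 45 (2015).
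- [AB17] K. Adiprasito, B. Benedetti. Subdivisions, shellability, and collapsibility of products. *Combinatorica* 37 (2017).
- [Al24] J. W. Alexander. On the subdivision of 3-space by a polyhedron. *Proc. Nat. Acad. Sci.* 10 (1924).
- [Ale23] M. Alexa. Tutte embeddings of tetrahedral meshes. *Discrete Comput. Geom.* (2023). arXiv:2212.00452.
- [Bjö80] A. Björner. Shellable and Cohen–Macaulay partially ordered sets. *Trans. AMS* 260 (1980).
- [Blo13] E. D. Bloch. Polyhedral representation of discrete Morse functions. *Discrete Math.* 313 (2013).
- [BP97] R. Benedetti, C. Petronio. *Branched Standard Spines of 3-Manifolds.* Springer, 1997.
- [Chi67] D. R. J. Chillingworth. Collapsing three-dimensional convex polyhedra. *Proc. Cambridge Philos. Soc.* 63 (1967).
- [CSZ16] M. Campen, C. T. Silva, D. Zorin. Bijective maps from simplicial foliations. *ACM Trans. Graph.* 35 (2016).
- [CYN84] N. Chiba, T. Yamanouchi, T. Nishizeki. Linear algorithms for convex drawings of planar graphs. In *Progress in Graph Theory*, 1984.
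- [dF81] H. de Fraysseix. Local complementation and interlacement graphs. *Discrete Math.* 33 (1981).
- [EH01] R. Ehrenborg, M. Hachimori. Non-constructible complexes and the bridge index. *European J. Combin.* 22 (2001).
- [Flo03] M. S. Floater. One-to-one piecewise linear mappings over triangulations. *Math. Comp.* 72 (2003).
- [For98] R. Forman. Morse theory for cell complexes. *Adv. Math.* 134 (1998).
- [FP06] M. S. Floater, V. Pham-Trong. Convex combination maps over triangulations, tilings, and tetrahedral meshes. *Adv. Comput. Math.* 25 (2006).
- [Fur24] R. Furch. Zur Grundlegung der kombinatorischen Topologie. *Abh. Math. Sem. Hamburg* 3 (1924).
- [HBC24] S. Hinderink, H. Brückler, M. Campen. Bijective volumetric mapping via star decomposition. *ACM Trans. Graph.* 43 (2024).
- [HC23] S. Hinderink, M. Campen. Galaxy maps: localized foliations for bijective volumetric mapping. *ACM Trans. Graph.* 42 (2023).
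- [KA26] D. Kaushik, N. Aigerman. A Tutte-like theorem for injective flows on meshes. arXiv:2610.30149 (2026).
- [Kin04] S. A. King. How to make a triangulation of $S^3$ polytopal. *Trans. AMS* 356 (2004).
- [Lic91] W. B. R. Lickorish. Unshellable triangulations of spheres. *European J. Combin.* 12 (1991).
- [NCB23] V. Z. Nigolian, M. Campen, D. Bommes. Expansion cones: a progressive volumetric mapping framework. *ACM Trans. Graph.* 42 (2023).
- [PT22] P. Paták, M. Tancer. Shellability is hard even for balls. arXiv:2211.07978 (2022).
- [RS72] C. P. Rourke, B. J. Sanderson. *Introduction to Piecewise-Linear Topology.* Springer, 1972.
- [Sch54] H. Schubert. Über eine numerische Knoteninvariante. *Math. Z.* 61 (1954).
- [Tut63] W. T. Tutte. How to draw a graph. *Proc. London Math. Soc.* 13 (1963).

## Appendix A: Proofs of Lemmas

### Proof of Lemma 1

Place the rim vertices at the corners of a strictly convex polygon in the plane $z=0$, with the origin in its interior. Solve (2) on each of $c^-$ and $c^+$, obtaining two homeomorphisms onto this polygon.

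Extend the first over the cone on $c^-$ by sending the apex to $(0,0,1)$. Extend the second over the cone on $c^+$ by sending the apex to $(0,0,-1)$. Both extensions are simplexwise linear homeomorphisms onto pyramids. Pull back the upward field through each.

Let $D$ be the cone over the rim. The first half of $c$ is a lens with entry $c^-$ and exit $D$. The second is a lens with entry $D$ and exit $c^+$. Their union is therefore a lens. The solution of (2) depends smoothly on the weights and all Jacobians are invertible, so the field depends smoothly on them too. ∎

### Proof of Lemma 2

We use coefficients in $\mathbb Z/2$. Let $K_v$ consist of the simplices with no vertex above $v$, and let $S_v=K_v\cap\partial K$. We claim that

$$H_1(S_v)\to H_1(K_v)\quad\text{is surjective.} \tag{4}$$

Let $H$ be the closed lower half-space bounded by a level slightly above $v$. It is the union of the polyhedra $H\cap K$ and $H\cap\overline{\mathbb R^3\setminus K}$, whose intersection is $H\cap\partial K$. Since $H_1(H)=0$, the Mayer–Vietoris sequence shows that $H_1(H\cap\partial K)\to H_1(H\cap K)$ is surjective. The pair $(H\cap K,H\cap\partial K)$ deformation retracts, simplex by simplex, onto $(K_v,S_v)$. This proves (4).

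By induction, every edge of $K_v$ not containing $v$ is listed. Suppose no rule applies at $v$, and let $\alpha$ be the cochain on $K_v$ that equals 1 exactly on the unlisted edges.

A triangle contains at most two unlisted edges, since they all contain $v$. It cannot contain exactly one, for then rule T or B would apply. So $\alpha$ is a cocycle. Likewise, a simple cycle in $S_v$ contains at most two unlisted edges, and not exactly one because of rule B. So $\alpha$ vanishes on all cycles of $S_v$. By (4), it vanishes on all cycles of $K_v$.

If an unlisted edge remained, its endpoints would be joined by listed edges, since rule F does not apply. This would give a cycle on which $\alpha$ equals 1, a contradiction. ∎

### Proof of Lemma 3

Let $n_j$ be the number of $j$-simplices of $K$, and $f$ the number of boundary triangles. Let $a$ and $u$ be the numbers of used and unused interior triangles. There are $n_0-1$ edges of type F and $a$ edges of type T. The two boundary cotrees have $f-2$ edges in total. Thus

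$$n_1=(n_0-1)+a+(f-2),\qquad n_2=f+a+u.$$

Since $n_0-n_1+n_2-n_3=\frac12\chi(\partial K)=2$, we get $u=n_3-1$. It remains to prove that the unused interior triangles connect all tetrahedra.

Suppose not, and take the sum mod 2 of the tetrahedra in one component. Its boundary is $z+z'$, where $z$ is a sum of used triangles and $z'$ is a sum of boundary triangles. We have $z\ne0$, because the tetrahedra of a connected manifold are connected through interior triangles.

Among the edges that use a triangle of $z$, let $e$ be the last listed. Every edge of every triangle of $z$ is listed no later than $e$. Exactly one of these triangles contains $e$, since each is used by its last edge. So $e$ is the last edge of the 1-cycle $\partial z=\partial z'$, which lies in $\partial K$. By (3), $e$ has type B. But $e$ has type T, a contradiction. ∎

### Proof of Lemma 4

The block $b_\sigma$ is a cone with apex $\hat\sigma$. For a triangle $\hat\sigma xy$ of a tile, the prism $\hat\sigma xy\times[0,t]$ is the cone from $(\hat\sigma,0)$ over its top triangle and the rectangle $xy\times[0,t]$. Splitting these rectangles by diagonals exhibits $c_\sigma$ as a cone over a triangulated sphere.

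The entry of $c_{r_0}$ is the disk $d_{r_0}\times\{2\}$, and the exit of $c_{r_1}$ is the disk $d_{r_1}\times\{2\}$. This settles the roots.

For the other cells, attach to $K'$ a cone with apex $o_i$ over each boundary sphere, and let $o_i$ represent $P_i$. The intersections of $c_\sigma$ with its neighbors form the cell decomposition of $\partial c_\sigma$ dual to the link of $\hat\sigma$ in this complex. Hence $c_\sigma^-$ is a regular neighborhood of the subcomplex $L$ of the link spanned by the preceding neighbors, and $c_\sigma^+$ is the closure of its complement. Both are disks if $L$ is contractible. There are three cases.

1. *$\sigma$ is the first member of a pair $(\sigma,\rho)$.* It is an F-edge, an interior triangle or a tetrahedron, so no bypass precedes it. Its preceding neighbors are its proper faces other than $\rho$. Thus $L$ is a subdivision of $\partial\sigma$ with one open facet removed, which is contractible.

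2. *$\sigma$ is the second member of a pair $(\tau,\sigma)$.* Since $\sigma\ne r_1$, it is a vertex, a T-edge or an interior triangle, so again no bypass precedes it. Its preceding neighbors are $\tau$ and its own proper faces. Thus $L$ is a cone with apex $\hat\tau$.

3. *$\sigma$ is a cotree simplex of $S_i$.* Its preceding neighbors are $o_i$ and its proper faces. Thus $L$ is a cone with apex $o_i$. ∎

### Proof of Lemma 5

Write $S=S_i$, $r=r_i$ and $P=P_i$. Let $A^-$ be the union of the tiles of the tree simplices of $S$, and $A^+$ the union of the remaining tiles of $S$. Since $A^-$ is a regular neighborhood of the boundary tree, both are disks. Let $\Gamma$ be their common boundary.

A *side* is an arc shared by two tiles, and a *corner* is a point shared by three. A *chord* is a side not contained in $\Gamma$. At a corner, a vertex tile, an edge tile and a triangle tile meet. So every corner lies on $\Gamma$ and is an endpoint of exactly one chord. The edge tiles are pairwise disjoint quadrilaterals, each with two opposite sides on $\Gamma$ and two chords. Since $r$ is a leaf, $d_r$ has exactly one chord.

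**Step 1: tiles in the wrong order do not interlace.** Let $e$ be an edge of the boundary tree and $e'$ a B-edge of $S$, with $e'\prec e$. Apply (3) to the cycle formed by $e'$ and the tree path between its endpoints. Its only B-edge is $e'$, so every edge of that path is listed before $e'$, and hence comes before $e'$ in $\prec$. The path therefore avoids $e$.

Removing $d_e$ splits $A^-$ into two parts, corresponding to the components of the boundary tree without $e$. Each part contains one of the two arcs of $\Gamma\setminus d_e$. The two sides of $d_{e'}$ on $\Gamma$ lie on the tiles of the endpoints of $e'$. Consequently,

$$\text{both sides of }d_{e'}\text{ on }\Gamma\text{ lie in the same arc of }\Gamma\setminus d_e. \tag{5}$$

**Step 2: drawing the two disks.** Let $Q=[0,1]^2$. Choose a side of $d_r$ shared by a vertex tile and a triangle tile; it lies on $\Gamma$. Map $\Gamma$ homeomorphically onto $\partial Q$ so that:

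- the chosen side covers the left, top and right edges of $Q$;
- all corners of tiles land in the open bottom edge;
- the endpoints of the chord of $d_r$ land at $1/4$ and $3/4$.

After adding four vertices to the chosen side, this map can be taken linear on edges.

Draw a chord with endpoints $a<b$ as the *roof* over $[a,b]$, namely the path through $(a,0)$, $\big(\frac{a+b}2,\frac{b-a}2\big)$ and $(b,0)$. Within either disk $A^\pm$ the chords are disjoint, so their intervals are disjoint or strictly nested. Their roofs are therefore disjoint, and cut $Q$ into polygons in the same pattern as the chords cut the disk into tiles.

Each of these polygons is star-shaped. Consider the polygon directly under the roof over $[a,b]$. The peak of that roof lies strictly above both lines $y=x-a'$ and $y=b'-x$ whenever $a<a'<b'<b$. So a point just below the peak is strictly on the inner side of every edge of the polygon. For the polygon above all roofs, the point $(\frac12,\frac34)$ has this property.

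Each tile is the cone over its boundary. Sending its apex to the point just found gives bounded homeomorphisms

$$p^-:A^-\to Q,\qquad p^+:A^+\to Q$$

that agree on $\Gamma$. The image of $d_r$ is the part of $Q$ outside the triangle under the roof over $[\frac14,\frac34]$, which does not depend on the mesh.

No edge tile contains the chosen side. So an edge tile is drawn as the band between the roofs over $[a,b]$ and $[a',b']$, where $[a,a']$ and $[b',b]$ are its sides on $\Gamma$. If two edge tiles satisfy (5), then either their outer intervals are disjoint, or one band lies strictly under the inner roof of the other. Therefore

$$e'\prec e\quad\Longrightarrow\quad p^-(d_e)\cap p^+(d_{e'})=\varnothing. \tag{6}$$

**Step 3: the field.** Let $Z$ be the pyramid with base $Q$ and apex $(\frac12,\frac12,1)$. Define a bounded homeomorphism $\psi:S\to\partial Z$ as follows. On $A^-$ it is $p^-$. On $A^+$ it is $p^+$ followed by the vertical lift to the upper boundary of $Z$. The disk $W=\psi(d_r)$ depends only on whether $i=0$ or $i=1$.

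The product $E=\overline{\partial Z\setminus W}\times[1,2]$ is a PL ball. Fix a PL homeomorphism $\theta:E\to Z$ with $\theta(y,1)=y$. To obtain one, extend this map so that the rest of $\partial E$ goes onto $W$, and then cone. Neither $E$ nor $\theta$ depends on the mesh. Hence

$$\theta\circ(\psi\times\mathrm{id}):P\to Z$$

is a bounded homeomorphism.

It agrees with $\psi$ on the floor $\overline{S\setminus d_r}\times\{1\}$, and maps the wall $\partial d_r\times[1,2]$ together with the ceiling onto $W$. For $i=0$, the wall and ceiling belong to $P^-$, and $W$ lies in the base of $Z$. For $i=1$, they belong to $P^+$, and $W$ lies in the upper boundary. In both cases $P^-$ maps onto the base and $P^+$ onto the upper boundary. Pulling back the upward field makes $P$ a lens.

**Step 4: progress.** Suppose a trajectory of $P$ starts in $c_\sigma$ and ends in $c_\tau$. It avoids the rim, so $\sigma$ is a tree simplex and $\tau$ is a cotree simplex. If $\sigma$ is a vertex or $\tau$ is a triangle, then $\sigma\prec\tau$ by the four stages of the order. This includes the cases involving a root.

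Otherwise both are edges. The trajectory is a vertical segment in $Z$, so its two endpoints project to the same point of $Q$. This point lies in $p^-(d_\sigma)\cap p^+(d_\tau)$, and (6) gives $\sigma\prec\tau$. ∎

### Proof of Lemma 6

On the barycentric subdivision $M'$, let $g$ be the simplexwise linear function that equals 0 at boundary vertices and 1 at all other vertices. Then $g^{-1}(0)=\partial M$. For $0<s<1$, the set $\{g\le s\}$ is a regular neighborhood of the boundary, and hence a collar [RS72, Chapter 3].

Let $U_0,U_1$ be the two components of $\{g\le\frac13\}$, and let $Y=\{g\ge\frac13\}$. Let $K$ be the barycentric triangulation of the cell complex $\{g\ge\frac23\}$. It is a shell mesh with $O(N)$ tetrahedra.

Call a simplex of $M'$ *mixed* if $g$ is nonconstant on it. Its part in $\{\frac13\le g\le\frac23\}$ is a convex polytope with $O(1)$ faces, combinatorially a prism over its slice at level $\frac23$. Matching barycentric subdivisions gives a bounded homeomorphism from this layer to $\partial K\times[0,2]$ that is the identity on $\partial K$. Together with the identity on $K$, it is the required map $Y\to X$.

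We now sweep $U_0$. For $U_1$, use the same construction and reverse the field.

Take a derived subdivision of $M'$ in which the new vertex of every mixed simplex lies at level $\frac13$. With respect to this subdivision, the blocks $b_\sigma$ of the simplices of the boundary sphere fill $U_0$ exactly. Put the boundary sphere first, then these blocks by increasing dimension of $\sigma$, and the level surface $g=\frac13$ last. Blocks of equal dimension are disjoint, so (G1) holds. Define entries and exits by (G2).

Each block $b_\sigma$ is a cone over a triangulated disk $L$. Its exit is the part of $L$ shared with the blocks of the simplices that properly contain $\sigma$. There are three cases.

- If $\sigma$ is a vertex, the exit is all of $L$. Subdivide $L$ barycentrically and draw it on a square using (2).
- If $\sigma$ is an edge, two disjoint arcs cut $L$ into three disks. The outer two are shared with the blocks of its endpoints, and the middle one is the exit. Subdivide barycentrically and draw the three disks on three adjacent unit squares using (2), with matching maps on the two arcs.
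- If $\sigma$ is a triangle, the block and its exit, which is the disk shared with the block of the adjacent tetrahedron, have one fixed combinatorial type.

In the first two cases we use unit weights. After the barycentric subdivision, no interior edge of a disk joins two of its boundary vertices, so the Tutte–Floater theorem applies. We then cone the drawing.

Every block thus has a bounded homeomorphism onto one of three fixed PL balls, taking its exit to a fixed boundary disk. For each of the three, fix a PL homeomorphism onto the pyramid $Z$ taking this disk to the upper boundary. Pulling back the upward field makes every block a lens on a bounded subdivision.

Property 1 gives (S1). A trajectory visits at most three blocks, so (S2) holds with $O(N)$ segments. Finally, (B2) combines the subdivisions of the blocks into one bounded triangulation of $U_0$. ∎
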